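# Vertex cover problem just beyond core percolation: An asymptotically optimal local algorithm and the failure of finite replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum vertex covers of random graphs with $N$ vertices and mean connectivity $e<c\le 2.719$, where leaf removal leaves an extensive core. For each such $c$ and each $\delta>0$, we prove that a randomized local algorithm finds, in linear time and with high probability, a cover within $\delta N$ of the minimum. We also prove that, in this interval, no cavity solution with integer fields, finitely many steps of replica symmetry breaking and finite reweighting parameters is exact. In particular, Zhou's one-step estimate is strictly too small there. The algorithm comes from a delayed form of the cavity equation. Our proof gives no bound on its radius.

## I. Introduction

The cavity method predicts the ground state energies of spin glasses on sparse random graphs [1]. Whether it also tells us how to reach these energies is less well understood. Algorithms that follow the Parisi hierarchy level by level succeed for fully connected models without an overlap gap [2,3], and for cuts in the limit of large degree [4]. We consider the question at fixed connectivity.

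Let $G$ have $N$ vertices, each edge being present independently with probability $c/N$. A vertex cover is a set of vertices meeting every edge; its complement is an independent set. The minimum size of a cover, divided by $N$, converges in probability to a constant $x_c(c)$ [5]. Put $\alpha=1-x_c(c)$. For $c\le e$, leaf removal finds an asymptotically minimum cover [6,7], and
$$x_c(c)=1-\frac{2W+W^2}{2c},\qquad We^W=c, \tag{1}$$
as predicted by Weigt and Hartmann [8]. For $c>e$ leaf removal stops at an extensive core.

Zhou [9] studied $c>e$ with one step of replica symmetry breaking and a finite reweighting parameter. His numerical results suggested that this estimate is too small and that the full hierarchy is needed. He also asked whether cavity-based algorithms can efficiently find covers of size slightly above $Nx_c(c)$. Heuristic algorithms and stability calculations followed [10,11].

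On the rigorous side, interpolation turns cavity predictions into bounds [12], and the Mézard–Parisi variational formula is now proved for a broad class of diluted models [13]. These results neither identify the optimizer nor give an algorithm. On random $d$-regular graphs the one-step prediction is exact for $d\ge20$ [14,15] and inexact for $3\le d\le19$ [16]. At large connectivity local algorithms are not optimal [17]. To our knowledge, no polynomial-time algorithm was known to approach $x_c(c)$ for any fixed $c>e$.

We address both of Zhou's questions on an interval above $e$. In a *local algorithm*, each vertex decides its state from a neighbourhood of fixed radius whose vertices carry independent random labels.

**Theorem 1.** *Let $e<c\le2.719$ and $\delta>0$. There is a local algorithm, depending on $c$ and $\delta$, that runs in linear time and always outputs a vertex cover. With probability tending to one, this cover has size at most $(x_c(c)+\delta)N$.*

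The zero-temperature cavity functional $\Phi$ with integer fields is defined in Eq. (7).

**Theorem 2.** *Let $e<c\le2.719$. Every trial message $\nu$ with finitely many steps and finite reweighting parameters satisfies $1-\Phi(\nu)<x_c(c)$. The supremum of $1-\Phi(\nu)$ over all such trials equals $x_c(c)$.*

Thus neither core percolation nor the onset of replica symmetry breaking marks the point where approximation becomes hard.

The proof delays the cavity equation by one step, so that a vertex can compute each reply from messages it has already received. The danger is an avalanche, in which many neighbouring messages change at once. We exclude it using a property of vertex cover: near $c=e$ the linearized cavity map is close to an isometry, uniformly in the number of steps.

Section II sets up the formalism, and Section III proves the strict inequality in Theorem 2. Section IV collects estimates on information. Section V studies the delayed equation, Section VI turns it into an algorithm, and Section VII extracts the cover. Section VIII discusses the scope of the results.

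## II. The zero-temperature cavity formalism

Fix reweighting parameters, or *levels*, $0=y_0<y_1<\dots<y_k=Y<\infty$. A *message* is a standard probability space with law $P$, σ-fields $\mathcal F_0\subset\dots\subset\mathcal F_k$, and an $\mathcal F_k$-measurable bit $h$. The value $h=1$ warns that the sender is uncovered in every optimal cover of its cavity graph. Several messages are always taken independent, with the product filtration.

For bounded $X$, put $X_k=X$ and
$$X_{t-1}=y_t^{-1}\ln \mathbb E[e^{y_tX_t}\mid\mathcal F_{t-1}],\qquad F[X]=\mathbb EX_0 .\tag{2}$$
Giving two consecutive steps the same level merges them. The *tilt by $X$* is the law $Q$ whose density $Z_n$ on $\mathcal F_n$ satisfies
$$\ln Z_n=\sum_{t=1}^n y_t(X_t-X_{t-1})=y_nX_n-\sum_{t<n}(y_{t+1}-y_t)X_t .\tag{3}$$
We write $Z=Z_k$.

The following facts come from backward induction. The recursion is monotone, and additive over independent messages. Under the tilt by $X$, the recursion for $X'$ gives $(X+X')_t-X_t$, so successive tilts add; we call this the *chain rule*. For $s<t$,
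$$\partial X_s/\partial y_t=y_t^{-2}\,\mathbb E_Q[\ln(Z_t/Z_{t-1})\mid\mathcal F_s].\tag{4}$$
If $X=\max_{i\le M}X^i$ and $t<k$, then $e^{y_{t+1}X_t}\le\sum_ie^{y_{t+1}X^i_t}$, whence
$$0\le X_t-\max_iX^i_t\le (\ln M)/y_{t+1}.\tag{5}$$

Let $\xi*\xi'$ be the product of two messages, with bit $\max(h,h')$. Let $J\xi$ be $\xi$ tilted by $-h$, with bit $1-h$. The chain rule gives $J^2=1$. The constant messages are $\mathbf 0$ and $\mathbf 1$. Define
$$f(\xi)=-F[-h],\qquad\langle\xi,\xi'\rangle=-F[-hh'].$$

We extend these operations linearly to absolutely summable formal combinations of messages, identifying combinations that no expression built from them distinguishes. A convex combination is again a message, with the choice of component included in $\mathcal F_0$. A combination is *balanced* if its coefficients sum to zero. Put
$$\mu_\nu=\sum_{j\ge0}e^{-c}\frac{c^j}{j!}\nu^{*j},\qquad T\nu=J\mu_\nu,\qquad L_\nu\rho=cJ(\mu_\nu*\rho),\tag{6}$$
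$$\Phi(\nu)=1-f(\mu_\nu)+\frac c2\langle\nu,\nu\rangle .\tag{7}$$
Here $T$ is the cavity map and $L_\nu$ is its derivative. For $k=0$ the fixed point gives Eq. (1). For $k=1$ and $y_1=2y$, the quantity $1-2\Phi$ is the free energy functional of [9].

**Lemma 1.**

(a) *The form $\langle\cdot,\cdot\rangle$ is positive semidefinite. Write $\|\cdot\|$ for its seminorm.*

(b) *If $\xi$ is a message and $\rho$ is balanced, then $\|\xi*\rho\|\le\|\rho\|$.*

(c) *If $\rho$ is balanced, then $\langle J\sigma,\rho\rangle=f(\sigma*\rho)$. On balanced combinations, $J$ is therefore a symmetric isometry and $L_\nu$ is symmetric.*

(d) *$\alpha\le\Phi(\nu)$ for every message $\nu$.*

*Proof.* We use a Ruelle cascade [18]. In a tree of depth $k$, the children of each node at depth $t-1$ carry the points of an independent Poisson process of intensity $e^{-y_tu}du$. The energy $E_\gamma$ of a leaf is the sum of the points on its path. The maximum energy is integrable, and finitely many leaves lie above any height.

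Attach a message by drawing its successive steps independently along the branches. Since $\mathbb E[e^{y_t(X_t-X_{t-1})}\mid\mathcal F_{t-1}]=1$, the Poisson mapping theorem shows that $(E_\gamma+X_\gamma-X_0)$ is again such a cascade, up to relabelling.

Let $H_\gamma=\lfloor E_\gamma+\vartheta\rfloor$, with $\vartheta$ uniform on $[0,1]$, and let $S$ be the set of leaves maximizing $H$. For integer-valued $X$ it follows that
$$F[X]=\mathbb E[\max(H+X)-\max H],$$
and that the tree spanned by the maximizers of $H+X$ has the same distribution of shapes as the tree spanned by $S$.

For a finite set $A$ of leaves, let $\hat\xi(A)$ be the probability that $h=1$ throughout $A$. Then
$$f(\xi)=\mathbb E\hat\xi(S),\qquad\langle\xi,\xi'\rangle=\mathbb E\,\hat\xi(S)\hat\xi'(S),\tag{8}$$
which proves (a).

For (b), $\widehat{\xi*\rho}(S)$ is the average of $\hat\rho(S\cap\{h=0\})$ over the bits $h$ of $\xi$. We have $\hat\rho(\emptyset)=0$. A nonempty intersection is exactly the set of maximizers of $H-h$. Jensen's inequality now gives (b).

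The chain rule gives $\langle J\xi,\xi'\rangle=f(\xi*\xi')-f(\xi)$, and hence (c).

Part (d) is the interpolation bound [12], whose proof is short here. For $0\le s\le1$ take independent Poisson numbers of three kinds of objects:

- edges with uniform endpoints, with mean $sNc/2$;
- copies of $\nu$ at uniform vertices, with mean $(1-s)Nc$;
- pairs of copies of $\nu$, with mean $sNc/2$.

Maximize $|I|+H_\gamma-\sum_{\rm pairs}h_\gamma h'_\gamma$ over leaves $\gamma$ and independent sets $I$ avoiding the vertices warned in $\gamma$. Let $b$ be the fraction of vertices belonging to every maximizing $I$, and let $q$ be $\hat\nu$ of the set of maximizing leaves. Adding one object of each kind lowers the maximum by one with probability $b^2$, $bq$ and $q^2$, respectively. The expected maximum therefore has derivative $-\frac{Nc}2\mathbb E(b-q)^2\le0$. Comparing $s=0$ with $s=1$ proves (d). ∎

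## III. Finitely many steps

From now on $e<c\le2.719$. The upper limit enters only through the next lemma.

**Lemma 2.** *There is an integer $R$, independent of the levels, such that every convex combination $\sigma$ of messages of the form $T^R\nu$ satisfies*
$$\|L_\sigma-J\|\le0.12,\qquad\|L_\sigma\|\le1.05$$
*on balanced combinations.*

*Proof.* Suppose $\sigma$ contains $\mathbf 1$ with weight at least $\beta_-/c$ and $\mathbf 0$ with weight at least $1-\beta_+/c$. Then $\mu_\sigma$ contains $\mathbf 0$ with weight at least $e^{-\beta_+}$ and $\mathbf 1$ with weight at least $1-e^{-\beta_-}$. So $T\sigma$ has the same property as $\sigma$, with $\beta'_\pm=ce^{-\beta_\mp}$. Since $\mathbf 1*\rho=0$ for balanced $\rho$,
$$L_\sigma=J\big(\beta'_-+(\beta'_+-\beta'_-)M\big),$$
where $M$ is convolution with a message, hence a contraction.

Starting from $(\beta_-,\beta_+)=(0,c)$, the iteration converges monotonically to a solution of $\beta_\pm=ce^{-\beta_\mp}$. Either both entries equal $W$, or
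$$\beta_\pm=u\coth u\pm u,\qquad\ln c=u\coth u+\ln(u/\sinh u)$$
for some $u>0$. The last expression increases with $u$, and $u=0.04$ gives $c>2.719$. In both cases $0.9605<\beta_-\le\beta_+<1.0406$. The bounds follow for large $R$. ∎

Let $\sigma_0,\sigma_1$ be messages of the form $T^R\nu$. Put
$$\Delta=\sigma_1-\sigma_0,\quad\sigma_s=\sigma_0+s\Delta,\quad g_s=\sigma_s-T\sigma_s,\quad w=c\,\Delta*\Delta,$$
and write $L_s=L_{\sigma_s}$ and $p(s)=\Phi(\sigma_s)/c$. By Lemma 1(c),
$$p'=\langle g_s,\Delta\rangle,\qquad p''=\langle\Delta,(1-L_s)\Delta\rangle,\qquad p''''=-\langle w,L_sw\rangle.\tag{9}$$

**Lemma 3.** *With this notation,*
$$\|(1-L_0)\Delta\|\ge0.44\|w\|-\|g_1-g_0\|,\tag{10}$$
$$6[p(1)-p(0)]\ge4p'(0)+2p'(1)+p''(0)-0.0875\|w\|^2.\tag{11}$$

*Proof.* Since $\frac d{ds}L_s\Delta=L_sw$, Taylor's formula gives
$$(1-L_0)\Delta=g_1-g_0+\int_0^1(1-s)L_sw\,ds .$$
The integral is within $0.06\|w\|$ of $Jw/2$, which proves (10). Integration by parts gives
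$$6[p(1)-p(0)]=4p'(0)+2p'(1)+p''(0)-\int_0^1s(1-s)^2p''''(s)\,ds .$$
Since $|p''''|\le1.05\|w\|^2$, this proves (11). ∎

**Proof of the strict inequality in Theorem 2.** Suppose $\Phi(\nu)=\alpha$, with $k$ minimal. Inserting a level at which nothing is revealed changes nothing. By Lemma 1(d), $\nu$ therefore minimizes $\Phi$ on every finer set of levels. Differentiating towards $T\nu$ gives $\|\nu-T\nu\|=0$.

Suppose $k=0$. Then $L_\nu=WJ$ with $W>1$. Let $\chi$ be a fair bit revealed at level 1, and put $\rho=\chi+J\chi-\mathbf 0-\mathbf 1$. We have $J\rho=\rho$, and $\|\rho\|>0$ by (8). By the first two identities in (9), $\Phi(\nu+s\rho)<\Phi(\nu)$ for small $s>0$. This is a contradiction.

Suppose $k\ge1$. Obtain $\nu_\eta$ by moving the last level to $Y+\eta$. Both $\Phi(\nu_\eta)-\alpha$ and $\|\nu_\eta-T\nu_\eta\|^2$ are smooth, nonnegative functions of $\eta$ that vanish at zero. Both are therefore $O(\eta^2)$.

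Take $\eta>0$ and use both levels $Y$ and $Y+\eta$. Let $N_t$ count the ancestors of $S$ at depth $t$. Applying (8) to a single biased bit revealed at step $t$, and differentiating in its bias, gives $\mathbb EN_t=(e^{y_t}-1)/y_t$. So $S$ branches at the last step with probability $O(\eta)$.

Put $\Delta_0=\nu_\eta-\nu$ and $w_0=c\Delta_0*\Delta_0$. Both $\hat\Delta_0(S)$ and $\hat w_0(S)$ vanish unless $S$ branches at the last step. Hence
$$\|\Delta_0\|=O(\sqrt\eta),\qquad|f(w_0)|\le O(\sqrt\eta)\,\|w_0\|.\tag{12}$$

Apply Lemma 3 to $\sigma_0=T^R\nu$ and $\sigma_1=T^R\nu_\eta$. The map $T$ is $c$-Lipschitz by Lemma 1. Thus $\sigma_0$ is a minimizer, $\|g_0\|=0$, and
$$\|g_1\|+\|\Delta-\Delta_0\|+\|w-w_0\|=O(\eta),\qquad p(1)-p(0)=O(\eta^2).$$

Put $K=1-L_0$, so that $\|K\|\le2.05$. The curve of messages $(1.05\,\sigma_s+T\sigma_s)/2.05$ starts at distance zero from $\sigma_0$, with tangent $v=\Delta-K\Delta/2.05$. Minimality gives
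$$0\le\langle v,Kv\rangle\le p''(0)-\|K\Delta\|^2/2.05 .$$
Since $0.44^2/2.05>0.0875$, Lemma 3 yields $\|w\|^2=O(\eta^{3/2})$. By (12), $f(w_0)=o(\eta)$.

On the other hand, (4) gives
$$f(w_0)=c\,\eta\,Y^{-2}\,I_Q(h;h'\mid\mathcal F_{k-1})+O(\eta^2),$$
where $I_Q$ is mutual information for two copies of $\nu$ tilted by $-\max(h,h')$. This information must vanish. But whenever both bits are undetermined by $\mathcal F_{k-1}$, their conditional odds ratio is $e^Y\ne1$. Thus $h$ is $\mathcal F_{k-1}$-measurable, contradicting the minimality of $k$. ∎

## IV. Information carried by a message

Until Section VII, $Y$ is fixed and $y_t=tY/k$. Constants $C$ may depend on $Y$ but not on $k$. By (3), the tilt by a variable of oscillation at most one has density between $1/C$ and $C$.

A *marked* message carries an extra σ-field $\mathcal G$ with $\mathcal F_0\subset\mathcal G\subset\mathcal F_k$. The operation $J$ keeps the mark, and $*$ joins marks. We write $\xi^t$ for $\xi$ marked by $\mathcal F_t$. With $Z$ the tilt by $-hh'$ and $\varphi(z)=z\ln z$, define
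$$[\xi,\xi']=\mathbb E\,\varphi(\mathbb E[Z\mid\mathcal G\vee\mathcal G']),\qquad\iota(\xi)=[\xi,\mathbf 1],$$
$$\Psi(\sigma)=\tfrac12[\sigma,\sigma]-\tfrac1c\,\iota(\mu_\sigma).$$
The first two are relative entropies, and we extend them linearly. Marked combinations are identified only if expressions using these functionals also agree on them.

An *increment* is a difference $d=(\xi,\mathcal G_1)-(\xi,\mathcal G_0)$ with $\mathcal G_0\subset\mathcal G_1$. A *variation* is a combination of increments. We write $\sigma\preceq\sigma'$ if $\sigma'-\sigma$ is a nonnegative combination of increments. The map $T$ preserves this order.

For a marked message $\chi$, Jensen's inequality gives $[d,\chi]\ge0$. For two increments,
$$[d,d']=I_Q(\mathcal G_1;\mathcal G'_1\mid\mathcal G_0\vee\mathcal G'_0)\ge0 .$$
By the chain rule, $[J\xi,\xi']-\iota(\xi*\xi')$ does not depend on the mark of $\xi'$. Hence
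$$[J\sigma,\rho]=\iota(\sigma*\rho)\quad\text{for every variation }\rho.\tag{13}$$

**Lemma 4.** *Restrict all marks to lie between $\mathcal F_{t-1}$ and $\mathcal F_t$, for one fixed $t$. Then Lemma 1(a)–(c), Lemmas 2 and 3, and Eq. (9) hold with $[\cdot,\cdot]$, $\iota$, $\Psi$ in place of $\langle\cdot,\cdot\rangle$, $f$, $\Phi/c$. Variations replace balanced combinations; in particular $\Delta$ must be a variation.*

*Proof.* Insert the mark as an extra step at the level $y'$ with $1/y'=1/y_t+\eta$. By (4), the resulting inner product of two variations is $\eta[\rho,\rho']+O(\eta^2)$. Insertion commutes with $*$. Dividing by $\eta$ and letting $\eta\downarrow0$ gives parts (a) and (b). Part (c) is (13). The other proofs used only these three parts. ∎

From now on $\|\cdot\|$ denotes the seminorm of Lemma 4.

**Lemma 5.** *Each message has an increasing function $\ell(\mathcal G)\in[0,C]$ with the following property. Writing $\ell(d)=\ell(\mathcal G_1)-\ell(\mathcal G_0)$, we have*
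$$[d,\chi]\le\ell(d),\qquad[d,d']\le\ell(d)\ell(d')$$
*for all increments $d,d'$ and marked messages $\chi$.*

*Proof.* Let $\xi_t$ be $\xi$ conditioned on $\mathcal F_t$. By (3), the tilt by $-hh'$ satisfies
$$\ln Z=-Yhh'+\frac Yk\sum_{t<k}\langle\xi_t,\xi'_t\rangle .$$
This pairs two Hilbert space vectors of squared norm at most $2Y$, with one sign reversed. Expanding the exponential in tensor powers writes $Z$ as a bilinear form of norm one in vectors $\mathbf g,\mathbf g'$. Each depends on one message and has norm at most $e^Y$.

Take $\ell(\mathcal G)=C\,\mathbb E|\mathbb E[\mathbf g\mid\mathcal G]|^2$. Increments of relative entropy are comparable to squared $L^2$ increments of the density, which gives the first bound.

For the second, let $Z_{ij}=\mathbb E[Z\mid\mathcal G_i\vee\mathcal G'_j]$. Bounding relative entropy by $\chi^2$ gives
$$[d,d']\le C\,\mathbb E(Z_{11}Z_{00}-Z_{10}Z_{01})^2 .$$
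The expression in parentheses is at most $C|\mathbf g_1-\mathbf g_0||\mathbf g'_1-\mathbf g'_0|$ in absolute value, where subscripts denote conditional means. The two factors are independent. ∎

We next compare sequences of models. Two filtered laws on the same space, with the same final σ-field, are *close* if their total variation distance tends to zero and
$$\mathcal F_{t-j}\subset\mathcal F'_t\subset\mathcal F_{t+j}\quad\text{with }j/k\to0.$$
Negative indices give the trivial σ-field, and indices above $k$ are read as $k$.

**Lemma 6.**

(a) *For close filtered laws and $X$ of oscillation at most one, $k^{-1}\sum_t\mathbb E|X_t-X'_t|\to0$. Hence $\mathbb E|Z-Z'|\to0$, and the tilted laws are close.*

(b) *Let $0\le Z,Z'\le C$ and $\mathbb E|Z-Z'|\to0$. For a finite chain $\mathcal H_0\subset\mathcal H_1\subset\cdots$ and a set $I$ of indices, put*
$$\mathcal S(Z)=\sum_{i\in I}\mathbb E\big[\varphi(\mathbb E[Z|\mathcal H_{i+1}])-\varphi(\mathbb E[Z|\mathcal H_i])\big].$$
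*Then $\mathcal S(Z)-\mathcal S(Z')\to0$, uniformly in the chain and in $I$.*

*Proof.* (a) The process $X_t$ is a supermartingale in an interval of length one. Its squared increments along any sequence of times therefore have total expectation at most one. The right side of (4) is at most $C\,\mathbb E[(X_t-X_{t-1})^2\mid\mathcal F_s]$. So moving all levels by at most $\theta$ changes each $X_s$ by at most $C\theta$. In particular, merging steps into blocks of length $j$ changes the values at block ends by at most $Cj/k$.

Suppose first that the laws agree. Run the recursion on the chain
$$\mathcal F_i\subset\mathcal F'_{i+j}\subset\mathcal F_{i+2j}\subset\cdots,$$
with the levels belonging to these indices. Merging pairs of steps gives blocks of either filtration. Its values are thus within $Cj/k$ of $X_i,X'_{i+j},X_{i+2j},\dots$. Summing squared increments over the chain and over $0\le i<2j$ gives
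$$k^{-1}\sum_t\mathbb E(X_t-X'_{t+j})^2\le Cj/k .$$
The same bound holds for $X'_{t+j}-X'_t$.

Suppose next that the filtrations agree. Merge steps into blocks of length $\theta k$. Only boundedly many conditional expectations remain, and each is continuous in probability under a change of law in total variation. The mean error inside blocks is $O(\sqrt\theta)$. Let $\theta\to0$. The two cases together prove the first claim, and (3) gives the rest.

(b) We use the argument of Alicki and Fannes [19]. Complete the chain with the trivial and full σ-fields, and let $\mathcal S^c$ be the sum over the remaining indices. Both sums are nonnegative and subadditive, by the log-sum inequality. Their total is $\mathbb E\varphi(Z)-\varphi(\mathbb EZ)$.

Add to $Z$ a bounded nonnegative function of mean $o(1)$. Each sum increases by at most $o(1)$, and their total changes by $o(1)$. So each changes by $o(1)$. Now compare both $Z$ and $Z'$ with $\max(Z,Z')$. ∎

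For sequences of marked combinations of bounded total weight, write $\rho\approx\rho'$ if $[\mathcal A(\rho-\rho'),\chi]\to0$ for all $\mathcal A$ and $\chi$ of the following kind. The operator $\mathcal A$ is composed of boundedly many $J$'s and convolutions with marked messages, and $\chi$ is a marked message. All may vary along the sequence. The maps $T$, $L$ and $\Psi$ respect this relation.

Two facts supply such approximations.

1. Close messages with the same bit and mark are related by $\approx$. This follows from Lemma 6(a).
2. An increment with $\ell(d)\to0$ satisfies $d\approx0$.

For the second, it suffices to show that the property $\sup_\chi[d,\chi]\to0$ passes to $\sigma*d$ and to $Jd$. By (13), $[\sigma*d,\chi]=[d,J(J\chi*\sigma)]$. The density occurring in $[Jd,\chi]$ is the ratio of the tilts by $-\max(h,h')$ and by $-h$. Their squared $L^2$ increments are at most $C[d,J\chi]$ and $C[d,\mathbf 1]$, which proves the claim.

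## V. The delayed cavity equation

The *states* of a message are $\mathsf s_k=h$ and, for $t<k$, the conditional law $\mathsf s_t$ of $\mathsf s_{t+1}$ given $\mathcal F_t$. Its *type* is the law of $\mathsf s_0$. Types form a compact convex set in the weak topology. All our densities are functions of the states, so every expression involving $\xi^t$ depends only on the type of $\xi$.

Fix a small $\varepsilon>0$, and put $m=\lfloor\varepsilon k\rfloor$ and $\tau^*=m(\lfloor\tau/m\rfloor+2)$. Obtain $\nu_{(\tau)}$ from $\nu$ by replacing $\mathcal F_t$ with $\mathcal F_{\tau^*}$ for $\tau<t\le\tau^*$. This reveals a whole stretch of the message at step $\tau+1$.

The *probe* $\pi$ is the following mixture. Choose $\tau$ uniformly from $\{0,\dots,k-1\}$. Then, with equal probabilities, take $\nu_{(\tau)}$ or a fair bit revealed at step $\tau+1$.

The *delay* $D$ replaces $\mathcal F_t$ with $\mathcal F_{t-1}$ for every $t<k$. Our equation, between types, is
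$$\nu=D\omega,\qquad\omega=(1-\varepsilon)T\nu+\varepsilon\pi .\tag{14}$$
Products, bounded continuous tilts, and omitting or repeating steps all act continuously on types. The Schauder–Tychonoff theorem therefore gives a solution. Fix one, realized on its own sequence of states.

Put $d_t=\nu^{t+1}-\nu^t$ and $T_t\sigma=(1-\varepsilon)T\sigma+\varepsilon\pi^t$. Since $D\omega$ is close to $\omega$, for $t<k-1$ we have
$$\nu^{t+1}\approx\omega^t=T_t\nu^t .\tag{15}$$

Call $a\le7k/8$ *regular* if it is at least $\varepsilon^3k$ away from the multiples of $m$, and the function $\ell$ of $\nu$ satisfies
$$|\ell(\mathcal F_t)-\ell(\mathcal F_a)|\le\varepsilon^{-2}|t-a|/k\quad\text{for all }t.$$
By the Hardy–Littlewood maximal inequality, at most $C\varepsilon^2k$ indices $a\le 7k/8$ are not regular when $k$ is large.

A *test increment* $\Gamma$ at $a$ is either

- the increment of $\nu_{(a)}$ between the original σ-fields $\mathcal F_a$ and $\mathcal F_b$, where $a\le b\le a+m$; or
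- the full increment of a fair bit revealed at step $a+1$.

Lemma 4 applies to both, and to $\nu^a$, at step $a+1$.

The next lemma says that the probes enforce stability. As with Russo's formula in percolation [20], a bounded derivative controls a sum of influences.

**Lemma 7.** *Fix $\varepsilon$ and $j$, and write $L=L_{\nu^a}$. As $k\to\infty$, uniformly over regular $a$ and test increments,*
$$\|L^j\Gamma\|\le(1-\varepsilon)^{-j}\|\Gamma\|+o(1).$$

*Proof.* Fix $r$ and $0<\kappa<\varepsilon^3/2$. Put $a'=a+\lceil\kappa k\rceil$ and $q=(a'-a)/(2k)$. For $a\le\tau<a'$ we have $\tau^*=a^*$. The corresponding probe reveals the increment defining $\Gamma$ between times $a$ and $a'$. Let $\Gamma_\kappa$ be that increment averaged over these probes. Then
$$\omega^{a'}\succeq\omega^a+\varepsilon q\Gamma_\kappa,$$
and the right side is a convex combination of marked messages. By (15) and monotonicity,
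$$\nu^{a'+r+1}\approx T_{a'+r}\cdots T_{a'+1}\,\omega^{a'}\succeq T_a^r(\omega^a+\varepsilon q\Gamma_\kappa).$$

Regularity gives $T_a\nu^a\approx\nu^{a+1}\approx\nu^a$. Taylor expansion therefore shows that the right side is
$$\approx\nu^a+\varepsilon q(1-\varepsilon)^rL^r\Gamma_\kappa,$$
up to a combination of total weight $O_r(q^2)$. Pairing with $\Gamma$, and using Lemma 5 and regularity, we obtain
$$\varepsilon q(1-\varepsilon)^r[L^r\Gamma_\kappa,\Gamma]\le\varepsilon^{-2}\kappa+O_r(\kappa^2)+o(1).$$

Divide by $q$, let $k\to\infty$, and then let $\kappa\to0$. The filtrations underlying $\Gamma_\kappa$ and $\Gamma$ differ by at most $\lceil\kappa k\rceil$ steps. Lemma 6 thus gives
$$\limsup\,[L^r\Gamma,\Gamma]\le2\varepsilon^{-3}(1-\varepsilon)^{-r}\quad\text{for every }r.$$

Since $L$ is bounded and symmetric, the spectral theorem and Hölder's inequality give, for $r\ge j$,
$$\|L^j\Gamma\|\le\|\Gamma\|^{1-j/r}\,[L^{2r}\Gamma,\Gamma]^{j/(2r)}.$$
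Let $r\to\infty$ after $k\to\infty$. ∎

From now on $k\to\infty$ and $\varepsilon\to0$, the latter so slowly that $\varepsilon^3k\to\infty$ and
$$\|L^j\Gamma\|\le\|\Gamma\|+o(1)\quad\text{for every fixed }j.\tag{16}$$
Now $T\nu^t\approx\nu^{t+1}$.

We also need a summed form of this relation. For $j=0,1$, uniformly over intervals $I\subset[0,7k/8]$,
$$\sum_{t\in I}[T\nu^{t+j}-\nu^{t+j+1},d_t]=o(1).\tag{17}$$
Indeed, for any message $\xi$, the sum $\sum_{t\in I}[\xi^{t+j},d_t]$ has the form considered in Lemma 6(b), and it is at most $C$. Replacing $T\nu$ by $\omega$ thus costs $O(\varepsilon)$. By Lemma 6, delaying $\omega$ while keeping its marks costs $o(1)$.

Along the segment $\sigma=\nu^t+sd_t$, the derivative of $\Psi$ is $[\sigma-T\sigma,d_t]$, and $T\sigma\succeq T\nu^t$. Integrating and using (17), we get, uniformly for $a\le b\le7k/8$,
$$\Psi(\nu^b)-\Psi(\nu^a)\le-\frac12\sum_{a\le t<b}[d_t,d_t]+o(1).\tag{18}$$
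The quantity $[d_t,d_t]$ measures the dependence between simultaneous moves at the two ends of an edge. An avalanche would therefore make $\Psi$ drop, and Lemma 3 forbids such a drop.

**Lemma 8.** $\displaystyle\sum_{t\le3k/4}[d_t+d_{t+1},d_t]\to0.$

*Proof.* We first show that $[d_t,d_t]\to0$ uniformly for $t\le3k/4+1$. For $t\le\varepsilon k$ this follows from (3).

Otherwise choose regular $a,b$ with $a\le t<b\le a+m$. Mark $\nu_{(a)}$ by $\mathcal F_a$ and by $\mathcal F_b$, and apply $T^R$ to obtain $\sigma_0$ and $\sigma_1$. Since $\varepsilon\to0$, the message $\nu_{(a)}$ is close to $\nu$. Regularity and (15) give
$$\sigma_0\approx\nu^a,\qquad\sigma_1\approx\nu^b,\qquad g_0\approx g_1\approx0,\qquad\Delta\approx\Gamma .$$
By (16), $\|L_0\Delta\|\le\|\Delta\|+o(1)$.

Use Lemma 3 in the form of Lemma 4, with $p(s)=\Psi(\sigma_s)$. By (10),
$$p''(0)=\tfrac12\|(1-L_0)\Delta\|^2+\tfrac12\big(\|\Delta\|^2-\|L_0\Delta\|^2\big)\ge0.0968\|w\|^2-o(1).$$
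Then (11) gives $\Psi(\nu^b)-\Psi(\nu^a)\ge-o(1)$. With (18), this proves $[d_t,d_t]\to0$.

Merging two consecutive steps produces a close message. So Lemma 4 and Cauchy–Schwarz also give $[d_{t+1},d_t]\to0$ uniformly.

Let $\eta\to0$ bound all these terms. By Lemma 5, for $s=t,t+1$,
$$[d_s,d_t]\le\sqrt{\eta\,\ell(d_s)\ell(d_t)} .$$
Since $\sum_t\ell(d_t)\le C$, the sum in the lemma is $O(\sqrt\eta)$. ∎

## VI. The local algorithm at finite $Y$

We work on the Galton–Watson tree with Poisson($c$) offspring, the local limit of $G$. Neighbours exchange one state per round for $n$ rounds, where $k/2\le n\le3k/4$. Let $P$ denote the law of the state sequence of $\nu$.

### Standard players and natural vertices

Let $Z_{i,j}$ be the tilt by $-hh'$ of two copies of $\nu$, conditioned on $i$ states of the first and $j$ of the second. A *standard player* sends a sequence $\mathbf s$ while receiving $\mathbf r$. In round $t+1$ it draws from the transition kernel of $P$, reweighted by $Z_{t+1,t}/Z_{t,t}$. Let $U_t(\mathbf s|\mathbf r)$ be the product of its first $t$ weights.

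A *natural vertex* replies on each edge with the states of $D\omega$. It evaluates them on the component $T\nu$ of $\omega$, taking as inputs the sequences received on its other edges. Because of the delay, its reply in round $t$ uses only its degree and the earlier rounds.

Two standard players produce a density $\tilde Z^{\rm edge}$ relative to the product law. The inputs of a natural vertex facing a Poisson($c$) number of standard players have a density $\tilde Z^{\rm site}$. These are
$$\tilde Z^{\rm edge}=U_n(\mathbf s|\mathbf r)U_n(\mathbf r|\mathbf s),\qquad\tilde Z^{\rm site}=\prod_iU_n(\mathbf r^i|\mathbf s^i).$$
Let $Z^{\rm edge}$ and $Z^{\rm site}$ be the tilts by $X^{\rm edge}=-hh'$ and $X^{\rm site}=1-\max_ih_i$, restricted to $\mathcal F_n$.

**Lemma 9.** *Both $\tilde Z^{\rm edge}-Z^{\rm edge}$ and $\tilde Z^{\rm site}-Z^{\rm site}$ tend to zero in $L^1$.*

*Proof.* The relative entropy of $Z^{\rm edge}$ with respect to $\tilde Z^{\rm edge}$ is $\sum_{t<n}[d_t,d_t]$. It tends to zero by Lemma 8.

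The relative entropy for the site is
$$\iota(\mu_{\nu^n})-c\,\mathbb E'\ln U_n .$$
Here $\mathbb E'$ refers to the two sequences on one edge of a tilted site with Poisson($c$) other edges. By the chain rule, this law comes from $\nu$ and $T\nu$ tilted by $-hh'$. By Lemma 6 it is within $o(1)$ of the law $Z^{\rm edge}$, and its density relative to that law is bounded.

Under $Z^{\rm edge}$ the mean of $1/U_n$ is one and the mean of $U_n$ is at most $C$. So $\ln U_n$ is uniformly integrable, and
$$\mathbb E'\ln U_n=\sum_{t<n}[\nu^t,d_t]+o(1).$$
Monotonicity, (13) and (17) give
$$\iota(\mu_{\nu^n})\le c\sum_{t<n}[T\nu^{t+1},d_t]=c\sum_{t<n}[\nu^{t+2},d_t]+o(1).$$
The relative entropy is therefore $o(1)$ by Lemma 8. Pinsker's inequality completes the proof. ∎

### Correcting the error

Small errors could grow over $n$ rounds. We prevent this by making every branch behave *exactly* as a standard player.

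Consider one edge of a natural vertex whose Poisson($c$) other edges lead to standard players. Let $U'_t(\mathbf s|\mathbf r)$ be the density of its first $t$ replies relative to $P$. It is obtained by disintegrating the product law of the other inputs over $\mathbf s$, so the same density applies against every partner.

By Lemma 9 and its proof, the exchange between this vertex and a standard player is within total variation $\eta^2$ of an exchange between two standard players, for some positive $\eta\to0$. Let $t_*$ be the first round in which $U_t<(1-\eta)U'_t$. On $\{t_*\le n\}$, the stopped likelihood ratio of the second law to the first is below $1-\eta$. This event therefore has probability at most $\eta$ under the first law.

The protocol is as follows. Each end of each edge is initially *faithful* with probability $1-\eta$. While faithful it sends the natural reply. It stops being faithful just before it would send the reply of round $t_*$. From then on it draws each symbol from the kernel of $P$ with weight proportional to $U_t-V_t$, where
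$$V_t=(1-\eta)\,U'_t\,1_{\{t_*>t\}}\le U_t .$$
On an unfaithful edge, the vertex ignores the actual input when computing its natural replies. It uses instead a privately simulated standard player, which continues the exchange and responds to the natural replies.

We claim that a Galton–Watson branch running this protocol behaves as a standard player against every partner. Suppose this holds for $t-1$ rounds. The top vertex of the branch then faces standard players, real or simulated, on its other edges. Its faithful outputs through round $t$ have density $V_t$. The remaining mass is
$$U_{t-1}-\int V_t=\int(U_t-V_t),$$
where the integrals are over the last symbol. The protocol distributes this mass with density $U_t-V_t$. The total density is $U_t$, which proves the claim.

It follows that a given end of a typical edge stays faithful throughout with probability at least $1-2\eta$.

### The resulting fields

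Let $x_{u\to v}\in[0,1]$ be the value of $-(-h)_n$ determined by the last state sent from $u$ to $v$.

Let $B$ be a finite tree with dangling edges. Place independent copies of $\nu$ on these edges, and define *exact* messages inside $B$ by $\xi_{u\to v}=J(*_{u'\ne v}\xi_{u'\to u})$. They define exact fields by the same formula. Let $X^B$ be the largest size of an independent set avoiding the vertices warned on dangling edges, and let $Z^B_n$ be its tilt.

**Lemma 10.** *One can choose a regular $n\in[k/2,3k/4]$ such that the following holds for every fixed $B$. Attach independent Galton–Watson branches to the dangling edges and run the protocol. The law of the incoming sequences is within $o(1)$ of the law with density $Z^B_n$. The fields in $B$ differ from the exact fields by $o(1)$ in probability.*

*Proof.* With probability $1-o(1)$, all vertices of $B$ stay faithful. Up to $o(1)$ in total variation, the incoming sequences therefore have density
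$$\prod_{\rm dangling}U_n=\prod_v\tilde Z^{\rm site}_v\Big/\prod_{uv}\tilde Z^{\rm edge}_{uv},\tag{19}$$
evaluated on the natural replies. Under the product law of the incoming sequences, the inputs at each site or edge have a density bounded by a constant depending on $B$ and $Y$. By Lemma 9 we may remove the tildes, with error $o(1)$ in probability.

For exact messages, the chain rule shows that the ratio in (19) without tildes equals $Z^B_n$. After the first $|B|$ rounds, the natural replies are the states of the messages obtained by using $DJ$ in place of $J$ throughout $B$. These are close to the exact messages.

By Lemma 6(a) and (3), their fields and their site and edge densities agree with the exact ones up to $o(1)$ in probability, for all but $o(k)$ values of $n$. A diagonal choice handles all $B$. Probability densities that agree asymptotically in probability, one of them bounded, also agree in $L^1$. ∎

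Put $y=y_{n+1}\ge Y/2$ and
$$z_v=1-\sum_ux_{u\to v},\qquad\lambda_{uv}=\min(x_{u\to v},x_{v\to u}).$$
Let $o$ be the root of the tree.

**Lemma 11.**

(a) *On a typical edge, with probability $1-o(1)$,*
$$|x_{u\to v}-(z_u+x_{v\to u})^+|\le1/y .$$

(b) *For large $k$,*
$$\mathbb E\Big[z_o^++\tfrac12\sum_u\lambda_{ou}\Big]\ge\Phi(\nu)-1/y .$$

(c) *There are constants $C_A$ and $A'=A'(A,r)$, independent of $Y$, with the following property. For large $k$, the expected number of paths $o=v_1,\dots,v_{2r}$ satisfying*
$$y|z_{v_i}|<A\quad(i\le2r),\qquad y\lambda_{v_{2i-1}v_{2i}}>A'\quad(i\le r)\tag{20}$$
*is at most $C_A$.*

*Proof.* (a) The exact outgoing field is the value at time $n$ of $\max(0,1-\sum h_i)$, the sum running over the other inputs. Use (5) and Lemma 10.

(b) By (3),
$$\mathbb E_QX^{\rm site}_n-\frac c2\,\mathbb E_QX^{\rm edge}_n=\Phi(\nu)-c\sum_{t=1}^n\frac{\Psi(\nu^t)-\Psi(\nu^{t-1})}{y_t}.$$
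We have $\Psi(\nu^0)=0$, and $\Psi(\nu^t)\le\min(o(1),Cy_t^2)$ by (18) and (3). Summation by parts shows that the sum is at most $o(1)$. On the left, $X^{\rm site}_n\le z^++(\ln2)/y$ and $-X^{\rm edge}_n\le\lambda$ by (5). Lemmas 9 and 10 now give (b).

(c) Let $\Gamma$ be the fair-bit test increment at $n$. By (16),
$$[L^{2r}\Gamma,\Gamma]\le\ln2+o(1).\tag{21}$$

Let $B$ be a path of $2r$ vertices, each with Poisson($c$) dangling edges. Attach fair bits $b,b'$, revealed at step $n+1$, to its two ends. Write $X^{b,b'}$ for the resulting optimum. By the chain rule, the left side of (21) is $c^{2r}I_Q(b;b'\mid\mathcal F_n)$ for the tilt by this optimum.

Attaching the bits can only lower the values $X_t$, and it lowers $X_n$ by at most $(\ln4)/y$. By (3), the density on $\mathcal F_n$ is therefore at least $Z^B_n/4$. Given $\mathcal F_n$, the bits have weights $\exp(yX^{b,b'}_n)$.

Suppose that (20) and (a) hold, and that the errors of Lemma 10 are small. The cost of warning the first end is
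$$X^{0,0}_n-X^{1,0}_n\le z_{v_1}^++1/y\le(A+1)/y,$$
and likewise for the other end.

To bound the cost of warning both ends, give $v_i$ the weight one minus the sum of its dangling fields. By (5), $X^{0,0}_n$ and $X^{1,1}_n$ are within $2r/y$ of the maximum weights of independent sets in the path, with and without the ends available. By (a), the weight of $v_i$ equals the sum of $\lambda$ over its path edges, up to $3(A+1)/y$.

The odd vertices meet every path edge. An independent set avoiding both ends has at most $r-1$ vertices, so it misses some edge $v_{2i-1}v_{2i}$. For $A'$ large in terms of $A$ and $r$, the cost of warning both ends is thus at least $(2A+3)/y$.

The odds ratio of the bits is then at most $1/e$. Three of their four joint probabilities are bounded below in terms of $A$. Their mutual information is consequently at least a positive constant depending only on $A$.

By (21) and Lemma 10, the event (20) has probability at most $c^{-2r}$ times a constant depending only on $A$. The expected number of such paths from the root is $c^{2r-1}$ times this probability. ∎

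## VII. The $Y\to\infty$ limit

For each integer $Y$, choose $k$ so large that Lemma 11(a) fails with probability at most $1/Y$, part (b) holds, and part (c) holds for all integers $A,r\le Y$. Label the tree by
$$x_{u\to v}\in[0,1],\qquad\zeta_v=yz_v\in[-\infty,\infty],\qquad\Lambda_{uv}=y\lambda_{uv}\in[0,\infty].$$
The label space is compact. Along a subsequence the labelled trees converge locally in law, and the limit satisfies the mass transport principle. In the limit,
$$x_{u\to v}=(z_u+x_{v\to u})^+,\qquad\mathbb E\Big[z_o^++\tfrac12\sum_u\lambda_{ou}\Big]\ge\inf\Phi .\tag{22}$$

Call a vertex *positive*, *negative* or *free* according as $\zeta_v$ is $+\infty$, $-\infty$ or finite. Call an edge *heavy* if $\Lambda_{uv}=\infty$. A vertex with $z_v>0$ is positive, one with $z_v<0$ is negative, and an edge with $\lambda_{uv}>0$ is heavy.

Before the limit, Lemma 11(a) gives $\zeta_u+\zeta_v\le2$ on an edge, and also $\zeta_u+\zeta_v\ge-2$ when $\Lambda_{uv}>1$. Hence every neighbour of a positive vertex is negative. A heavy edge joins either two free vertices, or a positive and a negative vertex.

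It remains to decide the free vertices. Fix a large integer $A$. Keep each free vertex with $|\zeta_v|<A$ independently with probability $1-1/A$, and discard the other free vertices.

The conditions (20) are open, so Lemma 11(c) passes to the limit. The expected number of kept paths of $2r$ vertices from the root, with all odd edges heavy, is at most $C_A(1-1/A)^{2r}$. Almost surely, then, there is no infinite kept path in which every second edge is heavy.

For a kept vertex $v$, let $\mathcal C(v)$ consist of the vertices reached from $v$ by kept paths whose second, fourth, and later even edges are heavy. By König's lemma each $\mathcal C(v)$ is finite, and each vertex lies in finitely many such sets.

Give the vertices independent uniform priorities. For a kept vertex $u$, take the $v$ of least priority with $u\in\mathcal C(v)$. Put $u$ in $I$ if its distance from $v$ is even. Also put all positive vertices in $I$.

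Suppose that adjacent kept vertices $u,u'$ both lie in $I$, as decided by $v$ and $v'$. Then $u'\in\mathcal C(v)$ and $u\in\mathcal C(v')$. So $v=v'$, which contradicts parity. The same argument shows that the two ends of a kept heavy edge cannot both lie outside $I$. Thus $I$ is independent, and it meets every heavy edge that has no discarded end.

For $v\in I$ we have $z_v\ge0$, and (22) gives $x_{u\to v}=\lambda_{uv}$ for each neighbour $u$. Therefore $1=z_v+\sum_u\lambda_{uv}$. At a discarded vertex, $\sum_u\lambda_{uv}\le1$. Mass transport and (22) now give
$$\mathbb P(o\in I)\ge\inf\Phi-\mathbb P(o\text{ is discarded}).\tag{23}$$
The last probability tends to zero as $A\to\infty$.

**Proof of Theorem 1 and of the remaining part of Theorem 2.** Membership in $I$ is a measurable function of the limiting labels and of independent randomness. Approximate it in probability by a rule of finite radius that sees the labels through a finite partition with null boundaries. Apply this rule to the output of the protocol for a large $Y$ in our subsequence. The density of selected vertices is close to $\mathbb P(o\in I)$, and the density of edges with both ends selected is small.

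The protocol itself has finite radius. We can therefore approximate the combined rule by a finite table, which uses finitely many random bits per vertex and rejects neighbourhoods above a fixed size. Apply the table to $G$, and then deselect both ends of every edge whose ends are both selected.

This takes linear time and always yields an independent set. The empirical distribution of labelled neighbourhoods in $G$ converges in probability to that of the Galton–Watson tree. By (23), the parameters can be chosen so that the set has at least $(\inf\Phi-\delta)N$ vertices with probability tending to one.

Since $\inf\Phi\ge\alpha$ by Lemma 1(d), the complement is the cover required in Theorem 1. Since $\delta$ is arbitrary, we also obtain $\inf\Phi=\alpha$, which completes Theorem 2. ∎

## VIII. Discussion

For $e<c\le2.719$, no cavity solution with finitely many finite levels is exact, yet a local algorithm comes arbitrarily close to the minimum cover density. The threshold for efficient approximation, if there is one, lies strictly above the core percolation threshold.

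The interval is short because Lemma 2 bounds the effect of every undecided message in the worst possible way. The upper limit on $c$ is used nowhere else. Some restriction is necessary, since local algorithms fail at large $c$ [17]. We do not know the largest connectivity at which they remain optimal.

Theorem 1 is an existence statement: the rule comes from a fixed point theorem and compactness, and we have no estimate of its size. It says nothing about finding an exactly minimum cover. Theorem 2 does not exclude that trials with a bounded number of steps approach $x_c(c)$ as a reweighting parameter tends to infinity.

## References

[1] M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001); J. Stat. Phys. **111**, 1 (2003).

[2] E. Subag, Comm. Pure Appl. Math. **74**, 1021 (2021).

[3] A. Montanari, Proc. 60th FOCS, 1417 (2019).

[4] A. El Alaoui, A. Montanari and M. Sellke, Random Struct. Algorithms **63**, 689 (2023).

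[5] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[6] R. M. Karp and M. Sipser, Proc. 22nd FOCS, 364 (1981).

[7] M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

[8] M. Weigt and A. K. Hartmann, Phys. Rev. Lett. **84**, 6118 (2000).

[9] H. Zhou, *Vertex cover problem studied by cavity method: Analytics and population dynamics*, arXiv:cond-mat/0302289.

[10] M. Weigt and H. Zhou, *Message passing for vertex covers*, arXiv:cond-mat/0605190.

[11] P. Zhang, Y. Zeng and H. Zhou, arXiv:0901.2635.

[12] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[13] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026); D. Panchenko, arXiv:2610.39545 and arXiv:2611.35973.

[14] J. Ding, A. Sly and N. Sun, Acta Math. **217**, 263 (2016).

[15] E. Csóka and V. Harangi, arXiv:2612.51040.

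[16] V. Harangi, J. Stat. Phys. **190**, 60 (2023).

[17] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017); M. Rahman and B. Virág, Ann. Probab. **45**, 1543 (2017).

[18] D. Ruelle, Commun. Math. Phys. **108**, 225 (1987); D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013), Chapter 2.

[19] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[20] L. Russo, Z. Wahrsch. Verw. Gebiete **56**, 229 (1981).
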